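# Asymptotically Sharp Bounds for the Ordered Column Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We split the columns of a matrix $A$ into $r$ ordered blocks and project each block away from the span of the earlier ones. How well conditioned can all the residuals be? If $A$ has condition number $\kappa\ge 2$, we show that the worst-case answer is $\kappa^{\Theta(1/\sqrt r)}$, independently of the dimensions. Hence $O(\log^2\kappa)$ blocks suffice, and can be necessary, to reach condition number $2$. Without an order, about $\kappa^2$ blocks can be needed. We also show that $O(\log(d\kappa))$ blocks make the residual columns within each block nearly orthogonal, where $d$ is the number of columns. This is optimal for $d\le\kappa\le e^d$. The proofs combine a maximal volume argument with the method of interlacing polynomials.

## 1 Introduction

### 1.1 The ordered column partition problem

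Cai, Xu and Xu [2, 15] used interlacing polynomials to bound the residual $A-A_SA_S^\dagger A$ in column subset selection. They also studied the column partition problem [15, Theorem B], in which each block of a partition is projected away from *all the other* blocks.

A block QR factorization projects each block away from the *earlier* blocks only. The resulting residuals have the same singular values as the diagonal blocks of the triangular factor, which are the matrices one has to invert. This suggests the following question. We write $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$ for a matrix of full column rank.

**Problem 1.1** (The ordered column partition problem). Let $A\in\mathbb R^{n\times d}$ have rank $d$. For an ordered partition $(S_1,\dots,S_r)$ of $[d]$, put $T_i=S_1\cup\dots\cup S_i$ and
$$E_i:=A_{S_i}-A_{T_{i-1}}A_{T_{i-1}}^\dagger A_{S_i}.$$
How small can $\max_i\kappa(E_i)$ be made?

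Empty blocks are allowed and are ignored. Denote the minimum by $\kappa_r(A)$, and set
$$F(\kappa,r):=\sup\{\kappa_r(A):\kappa(A)\le\kappa\},$$
where the supremum runs over matrices of all sizes.

### 1.2 Our contributions

Our first result determines $\log F(\kappa,r)$ up to a universal factor for all $\kappa$ and $r$.

**Theorem 1.1.** *There are universal constants $c,C>0$ such that the following hold for every $r\ge1$.*

*(i) If $\kappa\ge2$, then*
$$\kappa^{1/\sqrt r}\ \le\ F(\kappa,r)\ \le\ \min\Big\{\kappa^{C/\sqrt r},\ 23\,\kappa^{2/\lfloor\sqrt r\rfloor}\Big\}.$$

*(ii) If $1<\kappa\le2$, then $c\mu\le\log F(\kappa,r)\le C\mu$, where*
$$\mu=\min\Big\{r^{-1/3}\log\kappa,\ \sqrt{r^{-1}\log\kappa}\Big\}.$$

In particular, for $\kappa\ge 4$ and $0<\varepsilon\le1/2$, the worst-case number of blocks needed for $\kappa(E_i)\le1+\varepsilon$ is $\Theta(\varepsilon^{-2}\log^2\kappa)$.

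Our second result shows that one logarithm can be saved if the residual columns may have different lengths and $d$ is at most polynomial in $\kappa$. Let $\widehat E_i$ be $E_i$ with its columns scaled to unit length.

**Theorem 1.2.** *Let $A\in\mathbb R^{n\times d}$ have rank $d$, let $\kappa(A)\le\kappa$, and let $0<\varepsilon\le1/2$. There is an ordered partition into*
$$r\le C\varepsilon^{-2}\min\{\log(2d\kappa),\ \log^2(2\kappa)\}$$
*blocks such that*
$$\|\widehat E_i^{\mathrm T}\widehat E_i-I\|_2\le\varepsilon\qquad\text{for all }i.\tag{1}$$
*Conversely, for all $d$ and $\kappa$, some such matrix needs at least $\min\{d,\lfloor\log_{44}\kappa\rfloor\}$ blocks, even when $\varepsilon=1/2$.*

For fixed $\varepsilon$ and $\kappa\ge d\ge2$, the worst-case number of blocks is therefore $\Theta(\min\{d,\log\kappa\})$.

Theorem 1.2 also gives an approximate factorization. After a symmetric permutation, every positive definite matrix $K$ satisfies
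$$(1-\varepsilon)U^{\mathrm T}DU\preceq K\preceq(1+\varepsilon)U^{\mathrm T}DU.$$
Here $D$ is diagonal, and $U$ is block upper triangular with $O(\varepsilon^{-2}\log(2d\kappa(K)))$ diagonal blocks, all equal to the identity.

Both theorems are existence results, and we do not claim a polynomial-time algorithm. We also do not know whether $O(\log (2\kappa))$ blocks suffice for (1), at fixed $\varepsilon$, when $d$ is arbitrarily large.

### 1.3 Comparison with related works

**Column partitions and pavings.** The solution of the Kadison–Singer problem [12] and its refinements [1, 11, 14] control the principal submatrices in a partition. The column partition problem is of this type, since its residual Gram matrices are inverses of principal submatrices of $(A^{\mathrm T}A)^{-1}$. Paving both $A^{\mathrm T}A$ and its inverse solves Problem 1.1 with a number of blocks polynomial in $\kappa$, by Lemma 2.1(i).

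Such pavings cannot do better. Let $J$ be the all-ones matrix and let $d\ge2r$. In every $r$-partition, some principal block of $I+(\kappa^2-1)J/d$ has condition number at least $\kappa^2/r$. So $r$ unordered blocks may reduce $\kappa$ only to $\kappa/\sqrt r$, whereas $r$ ordered blocks reduce it to $\kappa^{O(1/\sqrt r)}$.

In the other direction, applying Theorem 1.1(ii) to $A^{\mathrm T}A=I+tH$ and letting $t\to0$ recovers the qualitative Anderson paving theorem for real symmetric $H$. Some input of Kadison–Singer strength is thus unavoidable.

**Multilevel elimination.** Kyng, Lee, Peng, Sachdeva and Spielman [9] eliminate a block diagonally dominant matrix in $O(\log d)$ rounds with nearly diagonal pivots. Owhadi [13] obtains uniformly conditioned levels for elliptic operators in a hierarchical basis. These are the closest results we know, and both rely on the structure of the matrix. We have not found polylogarithmic bounds for general positive definite matrices in the literature. The lower bound in Theorem 1.2 shows that a bound of $O(\log d)$ is false in this generality.

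**Rank-revealing factorizations.** Strong rank-revealing QR [8] and the selection theorem of [2] concern a single cut of the columns. They compare the resulting blocks with the spectrum of $A$, but do not make the blocks well conditioned.

### 1.4 Technical overview

The main difficulty is that each residual depends on all earlier choices. For Theorem 1.1, we first maximize a penalized volume at $m$ thresholds. This bounds the diagonals of each $E_i^{\mathrm T}E_i$ and of its inverse. The exchange argument is classical [8], and its use for splitting parallels Mills' lemma on interpolating sequences [6, Chapter X].

These diagonal bounds survive further elimination. We convert them into spectral bounds by cutting each block into $m$ further blocks. This step combines an interlacing argument with ridge sampling [3], in a form free of logarithms (compare [5]). The two stages account for $r=m^2$.

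For Theorem 1.2, we introduce a semidefinite potential which one well-conditioned block always decreases by a constant factor. Either the spectral norm drops on most columns, or a fixed share of the weighted squared length disappears. This dichotomy is modeled on Ghaffari's analysis of maximal independent sets [7]. Its second branch is a block form of adaptive sampling [4].

### 1.5 Organization

Section 2 collects the tools. Section 3 derives two partition results from interlacing polynomials. Sections 4 and 5 prove Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive universal constants which may change between lines. We write $K(S)$ for a principal submatrix and $K/S$ for the Schur complement of $K(S)$, indexed by $S^C$. Statements about empty matrices are vacuous, and their determinant is $1$.

If $K\succ0$ is the Gram matrix of vectors $a_j$, let $Q_S$ project onto the orthogonal complement of $\operatorname{span}\{a_j:j\in S\}$. Then $K/S$ is the Gram matrix of $(Q_Sa_j)_{j\notin S}$.

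The *pivots* of $K$ along $(S_1,\dots,S_r)$ are $P_i:=(K/T_{i-1})(S_i)$. For $K=A^{\mathrm T}A$ we have $P_i=E_i^{\mathrm T}E_i$, so $\kappa(P_i)=\kappa(E_i)^2$. Finally, put $\widehat P:=\operatorname{diag}(P)^{-1/2}P\operatorname{diag}(P)^{-1/2}$.

**Lemma 2.1.** *Let $K\succ0$ have pivots $P_1,\dots,P_r$.*

1. *We have $(K/S)^{-1}=K^{-1}(S^C)$ and $(K^{-1}(S_i))^{-1}\preceq P_i\preceq K(S_i)$. In particular, the spectrum of $P_i$ lies in $[\lambda_{\min}(K),\lambda_{\max}(K)]$.*
2. *The pivots of $K^{-1}$ along $(S_r,\dots,S_1)$ are $P_r^{-1},\dots,P_1^{-1}$.*
3. *Replacing $S_i$ by an ordered partition of $S_i$ replaces $P_i$ by its own pivots along that partition. The other pivots are unchanged.*
4. *For positive diagonal $D$, the pivots of $DKD$ are $D(S_i)P_iD(S_i)$.*

We refer to these as (i)–(iv). They follow from the unique factorization $K=U^{\mathrm T}(P_1\oplus\dots\oplus P_r)U$, with $U$ block unit upper triangular, and from its inverse.

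### 2.2 Maximal volume

**Lemma 2.2.** *Let $\theta_0\ge\dots\ge\theta_m>0$. Suppose $K\succ0$ satisfies $K_{jj}\le\theta_0$ and $(K^{-1})_{jj}\le1/\theta_m$ for all $j$. There is an ordered partition into $m$ blocks with*
$$(P_i)_{jj}\le\theta_{i-1},\qquad (P_i^{-1})_{jj}\le1/\theta_i\qquad(j\in S_i).$$

*Proof.* The case $m=1$ is trivial. Otherwise let $S_1$ maximize $\theta_1^{-|S|}\det K(S)$. Comparing with $S_1\cup\{j\}$ gives $(K/S_1)_{jj}\le\theta_1$ for $j\notin S_1$. Comparing with $S_1\setminus\{j\}$ gives $(K(S_1)^{-1})_{jj}\le1/\theta_1$ for $j\in S_1$. Since $(K/S_1)^{-1}=K^{-1}(S_1^C)$, induction applies to $K/S_1$ and $\theta_1,\dots,\theta_m$. ∎

### 2.3 Ridge sampling

Kyng, Luh and Song [10, Theorem 1.4] proved the following. If $\xi_j$ are independent, finitely supported real random variables and $w_j$ are vectors, then some outcome satisfies
$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)w_jw_j^{\mathrm T}\Big\|_2\le4\Big\|\sum_j\operatorname{Var}(\xi_j)\|w_j\|^2w_jw_j^{\mathrm T}\Big\|_2^{1/2}.\tag{2}$$

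**Lemma 2.3.** *Let $W=\sum_jv_jv_j^{\mathrm T}$ and $x>0$. Let $p_j\in(0,1]$ satisfy $p_j\ge\min\{1,64\|v_j\|^2/x\}$. There is a set $Z$ of indices with*
$$\tfrac12(W-xI)\preceq\sum_{j\in Z}p_j^{-1}v_jv_j^{\mathrm T}\preceq\tfrac12(3W+xI).$$

*Proof.* Put $w_j=(W+xI)^{-1/2}v_j$. Let $\xi_j$ equal $1/p_j$ with probability $p_j$, and $0$ otherwise. Then $\sum_jw_jw_j^{\mathrm T}\preceq I$ and $\operatorname{Var}(\xi_j)\|w_j\|^2\le1/64$. So the right side of (2) is at most $1/2$. Now conjugate by $(W+xI)^{1/2}$. ∎

### 2.4 Mixed determinantal polynomials

For real symmetric $d\times d$ matrices $H_1,\dots,H_q$, define
$$\chi[H_1,\dots,H_q](x):=q^{-d}\sum_{X_1\sqcup\dots\sqcup X_q=[d]}\ \prod_{l=1}^q\det[xI-H_l(X_l)].$$
This polynomial is real-rooted. By [14, Proposition 9], it equals
$$(q!)^{-d}\Big(\prod_{j=1}^d\partial_{z_j}^{q-1}\Big)\prod_{l=1}^q\det[\operatorname{diag}(z_1,\dots,z_d)-H_l]\ \Big|_{z_1=\dots=z_d=x}.\tag{3}$$
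We use two known consequences of interlacing.

**Lemma 2.4.** *(i) There is a partition $X_1\sqcup X_2=[d]$ with $\lambda_{\max}(H_l(X_l))\le\operatorname{maxroot}\chi[H_1,H_2]$ for $l=1,2$.*

*(ii) If $H_1,H_2$ have zero diagonal, there is a partition into $s$ parts, each part $X$ satisfying*
$$\lambda_{\max}(H_l(X))\le2\operatorname{maxroot}\chi[H_1,H_2,\dots,H_1,H_2]\qquad(l=1,2),$$
*where the pair is repeated $s$ times.*

Part (i) is [11, Theorem 2.12], applied to $H_1\oplus H_2$ and the strongly Rayleigh measure that picks one of the two copies of each index uniformly and independently. Part (ii) combines Theorems 6 and 23 of [14].

A point $y$ is *above the roots* of $f$ if $f>0$ on $y+\mathbb R_{\ge0}^d$. We recall three standard facts about a real stable polynomial $f$ [11, 12].

- A nonzero partial derivative of $f$ is real stable, and points above the roots of $f$ are above its roots.
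- Fixing all variables but one at real values gives a real-rooted or zero polynomial.
- We have $\operatorname{Im}(\partial_{z_i}f/f)\le0$ when all variables lie in the upper half-plane.

## 3 Two partition results via interlacing polynomials

We begin with a root bound. Its proof adapts the multivariate barrier arguments of [1, 11, 12].

**Lemma 3.1.** *Let $b$ exceed every eigenvalue of $H_1,\dots,H_q$, and assume that $\sum_l((bI-H_l)^{-1})_{jj}\le\phi$ for all $j$. Then $\operatorname{maxroot}\chi[H_1,\dots,H_q]\le b-\delta$ in each of the following cases:*

*(i) $q=2$ and $\delta=1/(2\phi)$;*

*(ii) every $H_l$ has zero diagonal and $\delta=q/\phi-b/q$.*

*Proof.* Let $f_0$ be the product of determinants in (3), which is real stable. Put
$$f_j=\partial_{z_j}^{q-1}f_{j-1},\qquad y_j=b\mathbf 1-\delta(e_1+\dots+e_j).$$
We show by induction that $y_j$ is above the roots of $f_j$, and that $(\partial_{z_i}f_j/f_j)(y_j)\le\phi$ for $i>j$. The case $j=0$ is the hypothesis. The case $j=d$ proves the lemma, by (3).

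Fix $j\ge1$ and write $f_{j-1}=f(s,w)$, where $s=z_j$ and $w$ collects the other variables. Write $y_{j-1}=(b,w_0)$. The polynomial $\partial_s^qf$ is nonzero, so for $w\ge w_0$ we have
$$f(s,w)=\ell(w)\prod_{k=1}^q(s-\rho_k(w)),\qquad \ell(w)>0,\quad\rho_1(w)\le\dots\le\rho_q(w)<b.$$

For $i\ne j$, the rational function $s\mapsto\partial_{z_i}f/f$ is real and bounded at infinity. It maps the upper half-plane into the closed lower half-plane. Hence
$$\frac{\partial_{z_i}f}{f}=\gamma+\sum_{k=1}^q\frac{m_k}{s-\rho_k},\qquad m_k\ge0,\tag{4}$$
where the residue at a multiple root is shared equally. As $z_i$ varies, the roots are analytic with locally constant multiplicities outside a finite set, and there $m_k=-\partial_{z_i}\rho_k$. By continuity, each $\rho_k$ is nonincreasing in each coordinate of $w$.

Put $t_k=b-\rho_k(w_0)>0$. The induction hypothesis gives $\sum_k1/t_k\le\phi$. We claim that
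$$\sum_kt_k-q\delta\ge\max_kt_k.\tag{5}$$
In case (i), this holds because $\min_kt_k\ge1/\phi=2\delta$.

In case (ii), the leading coefficient of $f(s,w_0+u\mathbf 1)$ as a polynomial in $u$ is a positive multiple of $\prod_l(s-(H_l)_{jj})=s^q$. So the roots tend to $0$ as $u\to\infty$, and monotonicity gives $\rho_k(w_0)\ge0$. Thus $\max_kt_k\le b$. Also $\sum_kt_k\ge q^2/\phi$ by the Cauchy–Schwarz inequality. This proves (5).

Now $f_j=q!\,\ell(w)(s-\bar\rho(w))$, where $\bar\rho$ is the mean of the roots. By (5), $\bar\rho(w)\le\bar\rho(w_0)<b-\delta$ for $w\ge w_0$. So $y_j$ is above the roots of $f_j$.

Finally, multiply (4) by $f$ and differentiate $q-1$ times in $s$. This gives $\partial_{z_i}f_j=\gamma f_j+(q-1)!\,\ell\sum_km_k$. By (5), for $i>j$,
$$\frac{\partial_{z_i}f_j}{f_j}(y_j)=\gamma+\frac{\sum_km_k}{\sum_kt_k-q\delta}\le\gamma+\sum_k\frac{m_k}{t_k}=\frac{\partial_{z_i}f}{f}(y_{j-1})\le\phi.\qquad∎$$

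The first consequence divides the indices between two different matrices.

**Proposition 3.2.** *Let $B_1,B_2\succ0$ satisfy $(B_l^{-1})_{jj}\le a_l$ for all $j$ and $l=1,2$. For every $t\in(0,1)$, there is a partition $X_1\sqcup X_2$ with*
$$B_1(X_1)\succeq\frac{t^2}{a_1}I,\qquad B_2(X_2)\succeq\frac{(1-t)^2}{a_2}I.$$

*Proof.* Put $M_1=a_1B_1/t$ and $M_2=a_2B_2/(1-t)$. Lemma 3.1(i), with $b=0$ and $\phi=1$, gives $\operatorname{maxroot}\chi[-M_1,-M_2]\le-1/2$. Expanding in principal minors gives
$$\sum_X\det[x_1I+M_1(X)]\det[x_2I+M_2(X^C)]=\sum_{Y\cap Y'=\emptyset}(x_1+x_2)^{d-|Y|-|Y'|}\det M_1(Y)\det M_2(Y').$$
This depends only on $x_1+x_2$. Therefore
$$\chi[tI-M_1,(1-t)I-M_2](x)=\chi[-M_1,-M_2](x-\tfrac12),$$
which has no positive root. By Lemma 2.4(i), some partition satisfies $M_1(X_1)\succeq tI$ and $M_2(X_2)\succeq(1-t)I$. ∎

The second consequence is a form of the multi-paving theorem of [14] which takes row norms into account.

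**Proposition 3.3.** *Let $H_1,H_2$ be symmetric with zero diagonal. Suppose $\lambda_{\max}(H_l)\le\Lambda$ and $(H_l^2)_{jj}\le\sigma^2$ for all $j,l$, where $\sigma>0$. For every $s\ge1$, there is a partition into $s$ parts, each part $X$ satisfying*
$$\lambda_{\max}(H_l(X))\le\Lambda/s+3\sigma/\sqrt s\qquad(l=1,2).$$

*Proof.* Put $q=2s$, $b=\Lambda+\sigma\sqrt q$ and $u=\sigma^2/(b(b-\Lambda))$. The identity
$$\frac1{b-\lambda}=\frac1b+\frac{\lambda}{b^2}+\frac{\lambda^2}{b^2(b-\lambda)}$$
gives $((bI-H_l)^{-1})_{jj}\le(1+u)/b$. By Lemma 3.1(ii), the largest root in Lemma 2.4(ii) is at most
$$b-\frac b{1+u}+\frac bq\le bu+\frac bq=\frac\Lambda q+\frac{2\sigma}{\sqrt q}.$$
Twice this quantity is at most $\Lambda/s+3\sigma/\sqrt s$. ∎

## 4 Proof of Theorem 1.1

### 4.1 Large condition numbers

**Lemma 4.1.** *Let $\rho\ge1$ and let $k\ge1$ be an integer. Suppose $K\succ0$ satisfies $K_{jj}\le a$ for all $j$, and $K\preceq64a\rho^kI$. There is an ordered partition into $k$ blocks whose pivots are all at most $128a\rho I$.*

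*Proof.* Assume $a=1$ and use induction on $k$. The case $k=1$ is trivial. For $k\ge2$, write $K$ as the Gram matrix of vectors $v_j$. Apply Lemma 2.3 with $x=64\rho^{k-1}$ and $p_j=\rho^{1-k}$.

The upper inequality gives $\|K(Z)\|_2\le96\rho+32\le128\rho$. Compressing the lower inequality by $Q_Z$ gives $Q_ZWQ_Z\preceq xI$, that is, $K/Z\preceq64\rho^{k-1}I$. The diagonal of $K/Z$ is still at most $1$. Take $Z$ as the first block and apply the induction hypothesis to $K/Z$. ∎

**Proposition 4.2.** *For every $K\succ0$ and $m\ge1$, there is an ordered partition into at most $m^2$ blocks whose pivots have condition number at most $512\,\kappa(K)^{2/m}$.*

*Proof.* We may assume $m\ge2$. Put $\rho=\kappa(K)^{1/m}$ and apply Lemma 2.2 with $\theta_i=\lambda_{\max}(K)\rho^{-i}$. The rescaled pivot $P=P_i/\theta_i$ satisfies
$$P_{jj}\le\rho,\qquad(P^{-1})_{jj}\le1,\qquad P\preceq\rho^iI,\qquad P^{-1}\preceq\rho^{m-i}I.$$
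By Lemma 2.1(iii), it suffices to partition $P$ into at most $m$ suitable blocks.

Proposition 3.2, with $B_1=P$, $B_2=P^{-1}$ and $t=1/2$, gives
$$P(X_1)\succeq\tfrac14I,\qquad P^{-1}(X_2)\succeq\tfrac1{4\rho}I.$$
The pivots of $P$ along $(X_1,X_2)$ are $P(X_1)$ and $(P^{-1}(X_2))^{-1}$.

Apply Lemma 4.1 to $P(X_1)$ with $a=\rho$. This gives $\max\{1,i-1\}$ pivots with spectra in $[1/4,128\rho^2]$.

Apply it also to $P^{-1}(X_2)$ with $a=1$. This gives $\max\{1,m-i\}$ pivots with spectra in $[1/(4\rho),128\rho]$. By Lemma 2.1(ii), the reversed partition gives pivots of $(P^{-1}(X_2))^{-1}$ with the same condition numbers.

Altogether we have at most $m$ pivots, each with condition number at most $512\rho^2$. ∎

### 4.2 Bounded condition numbers

**Proposition 4.3.** *Let $K\succ0$ and $L=\log\kappa(K)\le9$. For all $m,s\ge1$, there is an ordered partition into $ms$ blocks whose pivots $R$ satisfy*
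$$\log\kappa(R)\le C\Big(\frac Lm+\frac Ls+\frac{\min\{L,\sqrt{L/m}\}}{\sqrt s}\Big).$$

*Proof.* Assume $L>0$ and put $\eta=L/m$. Apply Lemma 2.2 with $\theta_i=\lambda_{\max}(K)e^{-i\eta}$, and let $P=P_i/\sqrt{\theta_{i-1}\theta_i}$. Each $M\in\{P,P^{-1}\}$ has diagonal at most $e^{\eta/2}$ and spectrum in $[e^{-L},e^L]$.

Put $H=M-\operatorname{diag}(M)$. Then $\lambda_{\max}(H)\le e^L-e^{-L}\le CL$. Since $(\lambda-1)^2=\lambda(\lambda+\lambda^{-1}-2)$, we also have
$$(H^2)_{jj}\le((M-I)^2)_{jj}\le\min\big\{(e^L-1)^2,\ e^L(M+M^{-1}-2I)_{jj}\big\}\le C\min\{L^2,\eta\}.$$

Apply Proposition 3.3 to the two matrices $H$. We obtain $s$ parts $X$ such that both $P(X)$ and $P^{-1}(X)$ are at most $(e^{\eta/2}+\Delta)I$, where
$$\Delta=C\big(L/s+\min\{L,\sqrt\eta\}/\sqrt s\big).$$
Order these parts arbitrarily. By Lemma 2.1(i), each resulting pivot has condition number at most $(e^{\eta/2}+\Delta)^2\le e^{\eta+2\Delta}$. ∎

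### 4.3 The upper bounds

Let $K=A^{\mathrm T}A$ and $L=2\log\kappa$, so that $\log\kappa(K)\le L$.

For (i), Proposition 4.2 with $m=\lfloor\sqrt r\rfloor$ gives $\kappa_r(A)\le23\kappa^{2/\lfloor\sqrt r\rfloor}$. If $\sqrt r\le2L$, then $23\le\kappa^{C/\sqrt r}$, and the other bound follows.

If $\sqrt r>2L$, first apply Proposition 4.2 with $m_0=\lceil L\rceil\le2L$. Each pivot $P$ then has $\log\kappa(P)\le\log512+2<9$. Refine each pivot by Proposition 4.3 with
$$m=s=\lfloor\sqrt r/m_0\rfloor\ge\sqrt r/(4L).$$
This uses at most $r$ blocks, and every final pivot $R$ has $\log\kappa(R)\le CL/\sqrt r$.

For (ii), apply Proposition 4.3 directly. The choice $m=s=\lfloor\sqrt r\rfloor$ gives the bound $C\sqrt{L/r}$. The choice $m=\lfloor r^{1/3}\rfloor$, $s=m^2$ gives $CLr^{-1/3}$.

### 4.4 The lower bounds

Keep $L=2\log\kappa$ and put $M=2\log F(\kappa,r)$. Every $K\succ0$ with $\kappa(K)\le e^L$ has an ordered $r$-partition with $\kappa(P_i)\le e^M$ for all $i$. We apply this to two examples.

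**Part (i).** The argument is valid for every $\kappa>1$. Fix positive integers $k,N$. For $0\le t<k$, put $h_t=tL/k$ and $\nu_t=e^{L-h_t}-1$. The matrix
$$K=\bigoplus_{t=0}^{k-1}e^{h_t}\big(I_N+\nu_tJ_N/N\big)$$
has spectrum in $[1,e^L]$. Take a partition as above. Let $p_{t,i}$ be the fraction of the $t$-th summand lying in $T_i$, and put
$$g_{t,i}=\log\frac{1+\nu_tp_{t,i}}{1+\nu_tp_{t,i-1}}\ge0,\qquad\text{so that}\qquad\sum_ig_{t,i}=L-h_t.$$
The part of $P_i$ in the $t$-th summand is
$$e^{h_t}\Big(I+\frac{\nu_t}{N(1+\nu_tp_{t,i-1})}J\Big).$$
If it has order at least two, then both $e^{h_t}$ and $e^{h_t+g_{t,i}}$ are eigenvalues of $P_i$. With $b_i=\log\lambda_{\max}(P_i)$, this gives $0\le g_{t,i}\le b_i-h_t\le M$. If it has order at most one, then $g_{t,i}\le e^L/N$.

For fixed $i$, the numbers $b_i-h_t$ are spaced $L/k$ apart. Hence
$$\frac Lk\sum_tg_{t,i}\le\int_0^{M+L/k}y\,dy+\frac{Le^L}N.$$
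Summing over $i$, we obtain
$$\frac{L^2}2\le\frac Lk\sum_t(L-h_t)\le\frac r2\Big(M+\frac Lk\Big)^2+\frac{rLe^L}N.$$
Letting $k,N\to\infty$ gives $M\ge L/\sqrt r$, that is, $F(\kappa,r)\ge\kappa^{1/\sqrt r}$.

**Part (ii).** Here $L<2$. We have just shown that $M>0$, and we may assume $M<L/16$. Put $\sigma=\min\{L,\sqrt M\}/16$ and $k=\lceil L/(4M)\rceil$.

Let $V$ be a normalized Sylvester–Hadamard matrix of large order $N$. It is symmetric and orthogonal, with entries $\pm N^{-1/2}$. The matrix
$$K=\bigoplus_{t=0}^{k-1}e^{2Mt}(I+\sigma V)$$
has $\log\kappa(K)\le L/2+3\sigma\le L$. Take a partition as above.

By the Schur complement formula, a pivot $P$ of $I+\sigma V$ on a set $X$ satisfies
$$\|P-I-\sigma V(X)\|_2\le\frac{\sigma^2}{1-\sigma}\le\frac M{128}.\tag{6}$$
For large $N$, its diagonal entries therefore lie in $[e^{-M/4},e^{M/4}]$. So diagonal entries of pivots from different summands differ by a factor greater than $e^M$, and no block meets two summands. Some summand is then cut into at most $r/k$ blocks, and one of these blocks has size $|X|\ge kN/r$.

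The eigenvalues of $V(X)$ have mean square $|X|/N\ge k/r$, and their mean is at most $N^{-1/2}$ in absolute value. For large $N$, the largest and smallest thus differ by at least $\sqrt{k/r}$. On the other hand,
$$\lambda_{\max}(P)-\lambda_{\min}(P)\le(1+\sigma)(1-e^{-M})\le2M.$$
With (6), this gives $\sigma\sqrt{k/r}\le3M$. Hence $L\min\{L^2,M\}\le CrM^3$, and so
$$M\ge c\min\{Lr^{-1/3},\sqrt{L/r}\}.$$
This completes the proof of Theorem 1.1. ∎

## 5 Proof of Theorem 1.2

### 5.1 A potential function

For $K\succ0$ of order $d$, define
$$\Psi(K):=\min\Big\{\sum_jN_jK_{jj}\ :\ K\preceq\operatorname{diag}(N_1,\dots,N_d)\Big\},$$
with $\Psi=0$ for the empty matrix. Every feasible choice has $N_j\ge K_{jj}$, so
$$\lambda_{\min}(K)^2\le\Psi(K)\le d\,\lambda_{\max}(K)^2.\tag{7}$$

**Proposition 5.1.** *There are universal constants $C_0\ge 4$ and $c_0\in(0,1)$ such that every $K\succ0$ has a set $S$ with*
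$$\kappa\big(\widehat{K(S)}\big)\le C_0\qquad\text{and}\qquad\Psi(K/S)\le(1-c_0)\Psi(K).$$

*Proof.* Let $K$ be the Gram matrix of vectors $a_j$, and let $(N_j)$ attain $\Psi:=\Psi(K)$. Put
$$v_j=a_j/\sqrt{N_j},\qquad\tau_j=\|v_j\|^2\le1,\qquad u_j=a_j/\|a_j\|,\qquad\psi_j=N_jK_{jj}.$$
Then $W:=\sum_jv_jv_j^{\mathrm T}\preceq I$ and $\sum_j\psi_j=\Psi$. Set $\eta=10^{-7}$ and
$$X=\{j:u_j^{\mathrm T}Wu_j\le\eta\}.$$

**Case 1: $\sum_{j\notin X}\psi_j\le\Psi/3$.** We reduce the spectral norm on $X$.

For $j\in X$ we have $\tau_j\le u_j^{\mathrm T}Wu_j\le\eta$. Apply Lemma 2.3 to $W_X=\sum_{j\in X}v_jv_j^{\mathrm T}$, with $x=64\eta$ and $p_j=\tau_j/\eta$. We get $Z\subset X$ with
$$W_X-64\eta I\preceq2\eta\sum_{j\in Z}u_ju_j^{\mathrm T}\preceq3W_X+64\eta I.\tag{8}$$
Let $\Gamma\succ0$ be the Gram matrix of $(u_j)_{j\in Z}$. By (8) and the definition of $X$,
$$\Gamma_{jj}=1,\qquad(\Gamma^2)_{jj}\le34,\qquad\|\Gamma\|_2\le2/\eta.$$
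For $\lambda\ge0$ we have $(\lambda+68)^{-1}\le68^{-1}-68^{-2}\lambda+68^{-3}\lambda^2$. Hence
$$((\Gamma+68I)^{-1})_{jj}\le\tfrac1{68}\big(1-\tfrac1{136}\big)\le\tfrac1{68.5}.$$

Apply Proposition 3.2 with $B_1=\Gamma^{-1}$, $B_2=\Gamma+68I$ and $t=1/600$, and let $S=X_2$. Then
$$\Gamma/S\preceq600^2I,\qquad\Gamma(S)\succeq\big(68.5(1-t)^2-68\big)I\succeq\tfrac14I.$$
So $\widehat{K(S)}=\Gamma(S)$ has condition number at most $8/\eta$. Compressing the left inequality of (8) by $Q_S$ gives
$$\|Q_SW_XQ_S\|_2\le(2\cdot600^2+64)\eta\le\tfrac1{10}.$$

Split a linear combination into its terms inside and outside $X$, and use $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. For all real $\alpha_j$ we obtain
$$\Big\|\sum_{j\notin S}\alpha_jQ_Sv_j\Big\|^2\le\frac15\sum_{j\in X\setminus S}\alpha_j^2+2\sum_{j\notin X}\alpha_j^2.$$
Thus the weights $N_j/5$ on $X\setminus S$ and $2N_j$ outside $X$ are feasible for $K/S$. Since $(K/S)_{jj}\le K_{jj}$,
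$$\Psi(K/S)\le\frac15\sum_{j\in X}\psi_j+2\sum_{j\notin X}\psi_j\le\frac45\Psi.$$

**Case 2: $\sum_{j\notin X}\psi_j>\Psi/3$.** We keep the weights and shorten the columns.

Put $G=\sum_j\psi_ju_ju_j^{\mathrm T}$ and $\omega_i=u_i^{\mathrm T}Gu_i$. Then
$$\Omega:=\sum_i\tau_i\omega_i=\operatorname{Tr}[WG]=\sum_j\psi_j\,u_j^{\mathrm T}Wu_j\ge\eta\Psi/3.$$
We claim that some set $Z$ satisfies
$$\sum_{i\in Z}\omega_i\ge\Omega/4,\qquad\sum_{i\in Z}u_iu_i^{\mathrm T}\preceq448I.\tag{9}$$
If some $\omega_i\ge\Omega$, take $Z=\{i\}$. Otherwise the augmented vectors $\sqrt{\tau_i}\,(u_i,\sqrt{\omega_i/\Omega})$ have squared norm at most $2\tau_i$. The sum of their outer products has upper left block $W$ and last diagonal entry $1$. Apply Lemma 2.3 to them with $x=1/2$ and $p_i=\min\{1,256\tau_i\}$. It gives
$$\sum_{i\in Z}\frac{\tau_i}{p_i}\omega_i\ge\frac\Omega4,\qquad\sum_{i\in Z}\frac{\tau_i}{p_i}u_iu_i^{\mathrm T}\preceq\frac74I.$$
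Since $1/256\le\tau_i/p_i\le1$, this proves (9).

Let $\Gamma$ be the Gram matrix of $(u_i)_{i\in Z}$. The matrix $H=I-\Gamma$ has zero diagonal, $\lambda_{\max}(H)\le1$ and $(H^2)_{ii}\le448<22^2$. Apply Proposition 3.3 with $H_1=H_2=H$ and $s=200^2$. It splits $Z$ into $s$ parts $S$ with $\Gamma(S)\succeq\frac12I$, and hence $\kappa(\Gamma(S))\le896$.

Choose a part with $\sum_{i\in S}\omega_i\ge\Omega/(4s)$. By (9), $\sum_{i\in S}u_iu_i^{\mathrm T}\preceq448(I-Q_S)$. The old weights are feasible for $K/S$, so
$$\Psi(K/S)\le\operatorname{Tr}[Q_SG]\le\Psi-\frac1{448}\sum_{i\in S}\omega_i\le\Big(1-\frac{\eta}{5376\,s}\Big)\Psi.\qquad∎$$

### 5.2 The upper bound

If $\kappa(P)\le1+\varepsilon$, then $\widehat P$ has spectrum in $[(1+\varepsilon)^{-1},1+\varepsilon]$, so $\|\widehat P-I\|_2\le\varepsilon$. The bound $C\varepsilon^{-2}\log^2(2\kappa)$ therefore follows from Theorem 1.1(i).

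For the other bound, start from $K=A^{\mathrm T}A$ and apply Proposition 5.1 repeatedly to the current Schur complement. Every nonempty Schur complement has smallest eigenvalue at least $\lambda_{\min}(K)$. By (7), all indices are eliminated within $1+c_0^{-1}\log(d\kappa^4)$ steps.

Each pivot satisfies $\kappa(\widehat P_i)\le C_0$. Theorem 1.1(i) splits $\widehat P_i$ into at most $C\varepsilon^{-2}$ pivots of condition number at most $1+\varepsilon$. By Lemma 2.1(iii) and (iv), the refined partition satisfies (1).

### 5.3 The lower bound

Let $k=\min\{d,\lfloor\log_{44}\kappa\rfloor\}$, which we may assume is positive. Put $x_i=1+i/k$ for $i\in[k]$, and consider the positive definite Cauchy matrix $K_{ij}=1/(x_i+x_j)$. Eliminating one index at a time gives
$$(K/T)_{ij}=\frac{\pi_i\pi_j}{x_i+x_j},\qquad\pi_i=\prod_{l\in T}\frac{x_i-x_l}{x_i+x_l}.\tag{10}$$
So each off-diagonal entry of each normalized pivot has absolute value
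$$\frac{2\sqrt{x_ix_j}}{x_i+x_j}\ge\frac{2\sqrt2}3>\frac12.$$
Condition (1) therefore forces these $k$ indices into distinct blocks.

It remains to bound $\kappa(K)$. We have
$$\prod_{l\ne i}|x_i-x_l|=\frac{(i-1)!\,(k-i)!}{k^{k-1}}\ge\frac{(k-1)!}{(2k)^{k-1}}\ge(2e)^{1-k}.$$
Taking $T=[k]\setminus\{i\}$ in (10) gives $(K^{-1})_{ii}\le4(8e)^{2(k-1)}$. Hence
$$\kappa(K)\le\operatorname{Tr}[K]\operatorname{Tr}[K^{-1}]\le2k^2(8e)^{2(k-1)}\le44^{2k}\le\kappa^2.$$
The matrix $A=(K\oplus K_{11}I_{d-k})^{1/2}$ has $d$ columns, satisfies $\kappa(A)\le\kappa$, and needs at least $k$ blocks. This completes the proof of Theorem 1.2. ∎
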